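\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Small Unsatisfiable Linear CNF Formulas Are Hard for\\
Sums of Squares, Polynomial Calculus and Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{linear} CNF formula, no pair of variables occurs in two
clauses. Unsatisfiable linear $k$-CNF formulas with $2^{O(k)}$ clauses
exist by a counting argument. We prove that every such formula is hard
to refute: Sum-of-Squares, Polynomial Calculus over any field, and
Cutting Planes all need size $2^{2^{\Omega(k)}}$, where the hidden
constant depends on the one in the number of clauses. We assume
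neither randomness nor expansion. For formulas with $4^{k+o(k)}$
clauses, our bound for the first two systems is $2^{2^{k-o(k)}}$,
which is optimal. Thus an explicit construction of singly exponential
size, which Scheder asked for, cannot come with a short proof of
unsatisfiability in any of these systems. The reason is that all these
formulas turn into expanders under a suitable random restriction. The
doubly exponential bounds require an upper bound on the number of
clauses or on the maximum degree. Without one, we obtain size
$k^{\Omega(k)}$.
\end{abstract}

\section{Introduction}

How do we know that a CNF formula is unsatisfiable? If we built it
ourselves, we usually have a reason: some linear equations are
inconsistent, an eigenvalue is small, or there are more pigeons than
holes. If we drew it at random, we may only know that most formulas of
its kind are unsatisfiable. In this paper we show that one simple
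syntactic condition rules out, for all small formulas, short
refutations in the standard proof systems for algebraic, spectral and
counting arguments. The condition is that clauses overlap very little.

We view a formula as a set of clauses, and a clause as a set of
literals over distinct variables. In a \emph{$k$-CNF formula} every
clause has exactly $k$ literals. We write $\vbl(C)$ and $\vbl(F)$ for
the variables of a clause $C$ and of a formula $F$. A formula is
\emph{$b$-linear} if $|\vbl(C)\cap\vbl(D)|\le b$ for all distinct
clauses $C,D$, and \emph{linear} if it is $1$-linear. The \emph{degree}
of a variable is the number of clauses in which it occurs, and $d(F)$
is the maximum degree.

\medskip
\emph{Example.} Arrange $k^2$ variables in a square grid, and take one
clause for each row and each column, with arbitrary signs. This
$k$-CNF formula is linear. It has only $2k$ clauses, yet none of them
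has a variable of its own.
\medskip

Scheder determined, up to a polynomial factor, how large an
unsatisfiable linear formula has to be. The parameters in the second
sentence below can be read off from his construction.

\begin{theorem}[\cite{Sch10}]\label{thm-scheder}
The smallest unsatisfiable linear $k$-CNF formula has between
$4^k/(8e^2k^2)$ and $4k^24^k$ clauses. For fixed $b\ge1$ and large $k$,
there is an unsatisfiable $b$-linear $k$-CNF formula with at most
$2k(k2^k)^{1/b}$ variables and maximum degree at most $2^bk2^k$.
\end{theorem}

The signs in these formulas are chosen at random. Scheder asked for an
explicit construction of singly exponential size, and suggested that
it would have to be algebraic. To explain the difficulty, he showed
that treelike resolution needs size $2^{2^{k/2-1}}$ on every
unsatisfiable linear $k$-CNF formula. But an algebraic construction
would hardly be verified by resolution. It would more likely rest on
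polynomial identities, on the Cauchy--Schwarz inequality, or on
counting. Our main result concerns the proof systems designed for such
reasoning, which we define in Section~\ref{sec-systems}.

\begin{theorem}\label{thm-main}
For all $\gamma,\epsilon>0$ there are $c,\delta>0$ such that the
following holds for all sufficiently large $k$ and every unsatisfiable
linear $k$-CNF formula $F$.
\begin{itemize}
\item[(i)] If $|F|\le 2^{\gamma k}$, then every Sum-of-Squares,
  Polynomial Calculus or Cutting Planes refutation of $F$ has size at
  least $2^{2^{ck}}$. In the first two systems it also has degree at
  least $2^{ck}$.
\item[(ii)] If $|F|\le(4+\delta)^k$, then every Sum-of-Squares or
  Polynomial Calculus refutation of $F$ has degree at least
  $2^{(1-\epsilon)k}$ and size at least $2^{2^{(1-\epsilon)k}}$.
\item[(iii)] Whatever the size of $F$, every refutation of $F$ in one
  of the three systems has size at least $k^{k/6}$.
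\end{itemize}
\end{theorem}

In terms of the formula, the size bound in (i) is $2^{|F|^{\Omega(1)}}$.
The theorem does not say that explicit constructions are impossible.
It says that no construction of singly exponential size has a short
certificate in these systems, however cleverly its hypergraph and its
signs are chosen. It also gives a criterion for hardness that is easy
to check: count the clauses and compare them in pairs.

\subsection{Refutations}\label{sec-systems}

We regard literals as $0/1$-valued functions of a truth assignment. A
\emph{monomial} is a product of literals over distinct variables, and
its \emph{degree} is the number of factors. A \emph{polynomial} is a
linear combination of monomials. Equations between polynomials are
always equations between functions of the truth assignment. The
monomial $M_C=\prod_{u\in C}\bar u$ vanishes exactly when the clause
$C$ is satisfied. An \emph{axiom} of $F$ is a monomial that contains
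all factors of $M_C$, for some $C\in F$.

\begin{definition}
Let $F$ be a CNF formula.
\begin{itemize}
\item A \emph{Sum-of-Squares} (SOS) refutation of $F$ is an equation
  $-1=P+\sum_iQ_i^2$, where $P$ is a real linear combination of axioms
  and the $Q_i$ are real polynomials.
\item A \emph{Polynomial Calculus} (PC) refutation of $F$ over a field
  is a sequence of polynomials ending with $1$. Each of them is an
  axiom, or equals a linear combination of at most two earlier ones,
  or equals the product of an earlier one with a literal.
\item A \emph{Cutting Planes} (CP) refutation of $F$ is a sequence of
  real linear inequalities, the last of which has no $0/1$ solution.
  Each of them is implied, on $0/1$ assignments, by one clause of $F$
  or by at most two earlier inequalities.
\end{itemize}
The \emph{size} of an SOS or PC refutation is the total number of
monomials in its polynomials (for SOS, in $P$ and the $Q_i$), and its
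\emph{degree} is the largest degree of these monomials. The size of a
CP refutation is its number of inequalities.
\end{definition}

These are generous versions of the three systems. Coefficients and
Boolean identities are free, negated variables are available, and CP
may use any sound binary rule. Our lower bounds therefore hold for the
usual versions, too. PC as defined here polynomially simulates general
resolution.

We use three immediate facts. First, a refutation of size $s$ uses at
most $s$ clauses. Second, a refutation of $F$ also refutes every
formula obtained from $F$ by deleting literals from clauses. Third,
let $\rho$ be a \emph{restriction}, that is, a partial assignment, and
let $F^{[\rho]}$ arise from $F$ by removing satisfied clauses and false
literals. Substituting $\rho$ into a refutation of $F$ gives a
refutation of $F^{[\rho]}$ of no larger size or degree.

Theorem~\ref{thm-main} follows from two results that bound only the
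maximum degree of $F$ and allow any number of clauses.

\begin{theorem}\label{thm-algebraic}
Fix $b\ge1$ and $0<\epsilon<1$, and let $k$ be sufficiently large. Let
$2\le a\le k^{1/10}$, and let $F$ be an unsatisfiable $b$-linear
$k$-CNF formula with $d(F)\le a^k$. Then every SOS refutation of $F$,
and every PC refutation of $F$ over any field, has degree at least $R$
and size at least $2^R$, where
\[
R=\Bigl(\frac{a}{a-1}\Bigr)^{(1-\epsilon)k/b}.
\]
\end{theorem}

For $a=2+o(1)$ the exponent is optimal for every $b$. Indeed, in an
unsatisfiable formula on $n$ variables all $2^n$ monomials of degree
$n$ are axioms, and their sum is $1$. This gives SOS and PC refutations
of degree $n$ and size $2^{O(n)}$, and the formulas of
Theorem~\ref{thm-scheder} have $n\le 2^{(1+o(1))k/b}$. The case $b=1$
shows that Theorem~\ref{thm-main}(ii) is optimal as well.

\begin{theorem}\label{thm-cp}
Fix $b\ge1$, and let $k$ be sufficiently large. Let
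$2\le a\le k^{1/10}$, and let $F$ be an unsatisfiable $b$-linear
$k$-CNF formula with $d(F)\le a^k$. Then every CP refutation of $F$
has size at least $2^{2^{k/(150ba^4)}}$.
\end{theorem}

\subsection{Related Work}

Unsatisfiable linear $k$-CNF formulas were first constructed for all
$k$ by Porschen, Speckenmeyer and Zhao~\cite{PSZ09} and by Scheder
(see~\cite{Sch10}), with size growing like a tower. The extremal
theory goes back to the work of Erd\H{o}s and Lov\'asz~\cite{EL75} on
coloring linear hypergraphs; see also~\cite{KR10,CGH10}.

The usual sufficient condition for hardness is \emph{expansion}: every
small set of clauses should have many variables that occur in it only
once. Expansion implies lower bounds on resolution width (Ben-Sasson
and Wigderson~\cite{BW01}), on PC degree (Alekhnovich and
Razborov~\cite{AR03}, see also~\cite{MN15}), and on SOS degree
(Grigoriev~\cite{Gri01}, Schoenebeck~\cite{Sch08}). Small pairwise
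intersections are a known source of expansion, used for example
in~\cite{ABRW04}. However, the grid above shows that they guarantee it
only for sets of $O(k)$ clauses, while we need sets of $2^{\Omega(k)}$
clauses. Our main contribution, Theorem~\ref{thm-restriction}, bridges
this gap. The step from expansion to degree is due to the authors just
named, and removing large monomials by a random restriction is
standard~\cite{BP96}.

Fleming, Pankratov, Pitassi and Robere~\cite{FPPR17} and Hrube\v{s} and
Pudl\'ak~\cite{HP17} proved exponential CP lower bounds for random
formulas of logarithmic width. Sokolov~\cite{Sok24} simplified and
sharpened these bounds, and Fang et al.~\cite{Fang26} treat arbitrary
signs on a random hypergraph. In Theorem~\ref{thm-cp}, the hypergraph
is not random either. The earlier proofs divide the variables into two
parts so that most clauses meet both. Our formulas can have large
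degree, and we use more parts. The argument is a version of the method
of approximations~\cite{Raz85,Pud97,HC99}, in the bottleneck counting
form of~\cite{Sok24}. Many parts and sunflowers have been used before
in lifting theorems for CP~\cite{GKMP20,LMMPZ22}.

\section{Restrictions and Expansion}

From now on $b$ is fixed, $k$ is large, and $h:=\lceil\sqrt k\,\rceil$.
Constants in the $O$-notation may depend on $b$. We call a nonempty set
of clauses \emph{dense} if each of its clauses has more than $h$
variables that also occur in other clauses of the set. A formula is
\emph{$r$-sparse} if it has no dense subset of at most $r$ clauses.
Removing one clause after the other, we see:
\begin{equation}\label{eq-order}
\parbox{0.85\textwidth}{A set of clauses with no dense subset can be
ordered so that each clause has at most $h$ variables that occur in
earlier clauses.}
\end{equation}
Hence an $r$-sparse formula whose clauses are much longer than $h$ is
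an excellent expander on sets of up to $r$ clauses.

\begin{theorem}\label{thm-restriction}
Fix $b\ge1$ and $0<\delta<1$, and let $k$ be sufficiently large. Let
$F$ be a $b$-linear $k$-CNF formula with $d(F)\le d$, where
$1\le d\le k^k$. Suppose that $k^{-1/3}\le p\le1/2$ and the integer
$1\le t\le k$ satisfy
\begin{equation}\label{eq-short}
d\binom kt p^{k-t}\le k^{-2},
\end{equation}
and put $r=\lfloor(1-p)^{-(1-\delta)k/b}\rfloor$. Then there is a
random restriction $\rho$ such that
\begin{itemize}
\item[(i)] $F^{[\rho]}$ is always $r$-sparse, and all its clauses have
  at least $t$ literals;
\item[(ii)] every monomial of degree $\ell$ remains nonzero under
  $\rho$ with probability at most $e^{-p\ell/2}$.
\end{itemize}
\end{theorem}

Here is the idea. We set each variable to $0$ and to $1$ with
probability $p$ each. A clause \emph{survives} if it is not satisfied,
which happens with probability $(1-p)^k$. This can be far larger than
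$1/d$, so a union bound over all connected sets of clauses is
hopeless. But in a $b$-linear formula dense sets are rigid: once we
know a tiny fraction of their clauses, there are few candidates for
the others. On the other hand, a \emph{minimal} dense set is only
barely dense, so its clauses survive almost independently.

Call an inclusion-minimal dense subset of $F$ a \emph{core}. Two
clauses are \emph{adjacent} if they share a variable.

\begin{lemma}\label{lem-core}
A core $K$ with $j$ clauses is connected, has $j>h/b$, and satisfies
$|\vbl(K)|\ge(j-1)(k-h)$.
\end{lemma}

\begin{proof}
Every connected component of a dense set is dense, so $K$ is connected.
A clause of $K$ shares more than $h$ variables with the others, and at
most $b$ with each, so $j>h/b$. After removing one clause from $K$ no
dense subset is left, and the last claim follows
from~\eqref{eq-order}.
\end{proof}

The next proof combines the usual random construction of a dominating
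set~\cite{AS} with the idea of counting sets through a small
fingerprint~\cite{KW82}.

\begin{lemma}\label{lem-count}
Let $F$ be as in Theorem~\ref{thm-restriction}. Every variable $x$
occurs in at most
\[
\Bigl(j^b\,e^{O(\sqrt k\ln^2k)}\Bigr)^j
\]
cores with $j$ clauses.
\end{lemma}

\begin{proof}
Let $K$ be such a core. We first find a connected set $G\subseteq K$
of at most $g=O(j\ln k/\sqrt k)$ clauses such that $x\in\vbl(G)$ and
every clause of $K$ has at least $b+1$ variables in $\vbl(G)$.

Let $\ell=\lceil h/b\rceil$. For each $C\in K$ there are distinct
clauses $D_1,\dots,D_\ell\in K\setminus\{C\}$ and distinct variables
$x_i\in\vbl(C)\cap\vbl(D_i)$. They can be chosen greedily, because
fewer than $h/b$ other clauses cover fewer than $h$ variables of $C$.
Among the $D_i$, form $b+1$ disjoint groups of size
$\ell'=\lfloor\ell/(b+1)\rfloor$. Now select each clause of $K$
independently with probability $(\ln k)/\ell'$. Call $C$ \emph{unlucky}
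if one of its groups contains no selected clause. This has probability
at most $(b+1)/k$. Let $G_0$ consist of the selected clauses, the
unlucky clauses, and one clause of $K$ containing $x$. Every clause of
$K$ has at least $b+1$ variables in $\vbl(G_0)$, and for some outcome
\[
|G_0|\le\frac{j\ln k}{\ell'}+\frac{(b+1)j}{k}+1
=O\Bigl(\frac{j\ln k}{\sqrt k}\Bigr),
\]
where we used $j>h/b$. The set $K$ is connected, and each of its
clauses lies in $G_0$ or is adjacent to $G_0$. So a shortest path in
$K$ between different components of $G_0$ has at most two inner
clauses. Adding such paths one after the other, we obtain a connected
set $G\supseteq G_0$ with $|G|\le3|G_0|$, as desired.

Now we count. The set $G$ is traced by a walk of at most $2g-2$ steps
that starts at a clause containing $x$. Each clause has at most $kd$
neighbors, and $d\le k^k$. Hence there are at most
$(kd)^{2g}=e^{O(j\sqrt k\ln^2k)}$ possibilities for $G$. Any $b+1$
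variables lie in at most one clause of $F$, and $|\vbl(G)|\le jk$. So
once $G$ is known, there are at most $(jk)^{b+1}$ candidates for the
clauses of $K$, and at most
\[
\binom{(jk)^{b+1}}{j}\le\bigl(e\,j^bk^{b+1}\bigr)^j
\]
possibilities for $K$.
\end{proof}

We need the Lov\'asz Local Lemma~\cite{EL75} together with the standard
bound on the conditional distribution~\cite[Theorems 1.1
and~2.1]{HSS11}. Consider finitely many \emph{bad} events, each
determined by some of a finite set of independent random variables.
For an event $E$, let $\Gamma(E)$ be the set of bad events other than
$E$ that share a variable with $E$. Suppose there are $y_B\in[0,1)$
with $\Pr[B]\le y_B\prod_{B'\in\Gamma(B)}(1-y_{B'})$ for all bad $B$.
Then with positive probability no bad event occurs, and for every
event $E$,
\begin{equation}\label{eq-lll}
\Pr[E\mid\text{no bad event occurs}]
\le\Pr[E]\prod_{B\in\Gamma(E)}(1-y_B)^{-1}.
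\end{equation}
In particular, all bad events can be avoided if each has probability
at most $1/(eD)$ and shares variables with fewer than $D$ others.

\begin{proof}[Proof of Theorem~\ref{thm-restriction}]
Independently for each variable, set it to $0$ with probability $p$,
set it to $1$ with probability $p$, and otherwise leave it free. There
are two kinds of bad events. For every clause $C$, it is bad if at
least $k-t$ literals of $C$ become false. For every core $K$ with
$|K|\le r$, it is bad if all clauses of $K$ survive. If no bad event
occurs, then every surviving clause keeps at least $t$ literals, and
the surviving clauses form an $r$-sparse formula. Deleting literals
preserves sparseness, so (i) holds.

For a bad event $B$, let $\vbl(B)$ be $\vbl(C)$ or $\vbl(K)$,
respectively, and put $y_B=\Pr[B]\,e^{2|\vbl(B)|/k}$. We claim that for
every variable $x$,
\begin{equation}\label{eq-sum}
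\sum_{B:\,x\in\vbl(B)}y_B\le\frac1k .
\end{equation}
By~\eqref{eq-short}, events of the first kind contribute at most
$e^2/k^2$. If all clauses of a core $K$ with $j$ clauses survive, then
each variable of $K$ avoids a prescribed value. By
Lemma~\ref{lem-core}, for large $k$ this has probability at most
\[
(1-p)^{(j-1)(k-h)}\le(1-p)^{(1-\delta/2)jk}.
\]
Also $|\vbl(K)|\le jk$. By Lemma~\ref{lem-count}, the cores with
$j\le r$ clauses therefore contribute at most
\[
\Bigl(r^b\,e^{O(\sqrt k\ln^2k)}(1-p)^{(1-\delta/2)k}\Bigr)^j
\le\Bigl(e^{O(\sqrt k\ln^2k)}(1-p)^{\delta k/2}\Bigr)^j\le k^{-2j},
\]
since $pk\ge k^{2/3}$. Summing over $j$ proves~\eqref{eq-sum}.

We have $1-y\ge e^{-2y}$ for $0\le y\le1/2$. So by~\eqref{eq-sum}, the
product of $1-y_B$ over all bad events that meet a given set of $\ell$
variables is at least $e^{-2\ell/k}$. This verifies the hypothesis of
the Local Lemma. Let $\rho$ be our restriction, conditioned on no bad
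event occurring. Before conditioning, a monomial of degree $\ell$
remains nonzero with probability $(1-p)^\ell$. By~\eqref{eq-lll}, it
remains nonzero under $\rho$ with probability at most
$(1-p)^\ell e^{2\ell/k}\le e^{-p\ell/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm-algebraic}}

We first record that sparse formulas need large degree. For PC we
quote the theorem of Alekhnovich and Razborov. For SOS we include the
short argument of Grigoriev and Schoenebeck, in the form we need.

\begin{lemma}[\cite{AR03,Gri01,Sch08}]\label{lem-degree}
Let $r\ge3$ and $h\ge6$. If $G$ is $r$-sparse and all its clauses have
at least $3h$ literals, then $G$ has no SOS or PC refutation of degree
at most $r$.
\end{lemma}

\begin{proof}
Let $A\subseteq G$ with $|A|\le r$, and go through $A$ in the
order~\eqref{eq-order}. Each clause brings at least $2h$ new variables
and repeats at most $h$ old ones. Hence at least $h|A|$ variables occur
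in exactly one clause of $A$. Moreover $A$ is satisfiable, since each
clause can be satisfied through a new variable.

If all sets of at most $r$ clauses have these two properties, then over
any field every refutation in the usual multilinear polynomial calculus
has degree greater than $hr/2$. This is the theorem of~\cite{AR03};
see~\cite[Theorem~3.8]{MN15}, with every clause and every variable
forming its own cluster. A PC refutation of degree at most $r$ in our
sense turns into such a refutation of degree at most $r+1<hr/2$ when
we replace each $\bar x$ by $1-x$. So there is none.

We turn to SOS. For a set $S$ of variables let
$\chi_S=\prod_{x\in S}(1-2x)$. These functions form a basis of all real
functions of the assignment, and $\chi_S\chi_T=\chi_{S\sd T}$. For a
clause $C$, define $\sigma_C=\pm1$ so that $\chi_{\vbl(C)}=-\sigma_C$
whenever $C$ is false. For $A\subseteq G$, let
$\sigma_A=\prod_{C\in A}\sigma_C$, and let $\partial A$ be the set of
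variables occurring in an odd number of clauses of $A$. We have just
seen that
\begin{equation}\label{eq-boundary}
|\partial A|\ge6|A|\qquad\text{if }|A|\le r.
\end{equation}
Call $S$ \emph{derivable} if $|S|\le2r$ and $S=\partial A$ for some $A$
with $|A|\le r/3$. This $A$ is unique, by~\eqref{eq-boundary} applied
to the symmetric difference of two candidates. Define a linear
functional $L$ by $L(\chi_S)=\sigma_A$ if $S=\partial A$ is derivable,
and $L(\chi_S)=0$ otherwise. Then $L(1)=1$.

Suppose that $S=\partial A$ and $T=\partial A'$ are derivable and
$|S\sd T|\le2r$. Then $S\sd T=\partial(A\sd A')$,
and~\eqref{eq-boundary} gives $|A\sd A'|\le r/3$. Therefore
\begin{equation}\label{eq-mult}
S\sd T\text{ is derivable, and }
L(\chi_{S\sd T})=L(\chi_S)L(\chi_T).
\end{equation}
It follows that ``$S\sd T$ is derivable'' is an equivalence relation on
the sets of size at most $r$. Pick a representative $S_0$ in each
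class. For a polynomial $Q=\sum_{|S|\le r}c_S\chi_S$ of degree at most
$r$, \eqref{eq-mult} gives
\[
L(Q^2)=\sum_{S_0}\Bigl(\sum_{S\text{ equivalent to }S_0}
c_S\,L(\chi_{S\sd S_0})\Bigr)^2\ge0 .
\]
Next, let $M$ be an axiom of degree at most $r$ that contains $M_C$,
and let $U=\vbl(C)$. The set $U$ is derivable, with
$L(\chi_U)=\sigma_C$. By~\eqref{eq-mult}, a set $S$ of variables of $M$
is derivable if and only if $S\sd U$ is, and
$L(\chi_U\chi_S)=\sigma_CL(\chi_S)$. Thus $L(\chi_UM)=\sigma_CL(M)$.
But $\chi_UM=-\sigma_CM$, because $M$ vanishes unless $C$ is false. So
$L(M)=0$. Applying $L$ to an SOS refutation of degree at most $r$
would now give $-1\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-algebraic}]
We apply Theorem~\ref{thm-restriction} with $\delta=\epsilon/5$,
$d=a^k$, $t=3h$ and $p=(1-\delta)/a$. For large $k$ we have
$k^{-1/3}\le p\le1/2$, and~\eqref{eq-short} holds because
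\[
a^k\binom ktp^{k-t}=a^t\binom kt(1-\delta)^{k-t}
\le k^{2t}e^{-\delta(k-t)}\le k^{-2}.
\]
Let us compare $r$ with $R$. On $[0,1/2]$, the function
$\phi(y)=-\ln(1-y)$ satisfies $\phi(y)\ge y$ and $\phi'(y)\le2$. Hence
$\phi(p)\ge\phi(1/a)-2\delta/a\ge(1-2\delta)\phi(1/a)$, and
\[
(1-p)^{-(1-\delta)k/b}\ge\Bigl(\frac a{a-1}\Bigr)^{(1-3\delta)k/b}
\ge R\,e^{2\delta k/(ab)}.
\]
As $a\le k^{1/10}$, this shows $r\ge kR$ for large $k$.

Consider an SOS or PC refutation of $F$ of size $s$. By
Theorem~\ref{thm-restriction}(i) and Lemma~\ref{lem-degree}, for every
outcome of $\rho$ some monomial of degree greater than $r$ in the
refutation remains nonzero. In particular, the degree exceeds
$r\ge R$. By Theorem~\ref{thm-restriction}(ii) and a union bound,
$s\,e^{-pr/2}\ge1$. Therefore $s\ge e^{k^{2/3}R/2}\ge2^R$.
\end{proof}

\section{Proof of Theorem~\ref{thm-cp}}

An inequality may involve all variables, and a restriction does not
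make it short. We therefore use Theorem~\ref{thm-restriction} only to
obtain expansion, and then distribute the variables among $q$ players.
For each inequality, each player writes down a short list of clauses
that he suspects to be false, looking only at his own variables. If
the inequality is violated, two players should suspect the same clause.
We will see that minimal lists are almost always short, and usually
empty. The latter is absurd for the final inequality, which is always
violated.

A \emph{sunflower} is a family of distinct sets whose pairwise
intersections are all equal to one set $Z$, the kernel. Its
\emph{petals} are the parts of the sets outside $Z$. Erd\H{o}s and
Rado~\cite{ER60} proved that any family of more than
$\ell!\,(N-1)^\ell$ sets of size $\ell$ contains a sunflower with $N$
sets.

\begin{lemma}\label{lem-cp}
Let $G$ be a CNF formula, let $V_1,\dots,V_q$ be a partition of the
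variables, and let $w\ge1$ be an integer. Suppose that in every clause
two subclauses, its \emph{pieces}, are designated, which lie over two
different parts. Suppose that for every $i$ and any $\ell\le2w$ clauses
with a piece over $V_i$, a uniformly random assignment to $V_i$
falsifies all these $\ell$ pieces with probability at most
$(16qw^2)^{-\ell}$. Then every CP refutation of $G$ has size greater
than $4^w$.
\end{lemma}

\begin{proof}
For an assignment $\alpha_i$ to $V_i$, let $U(\alpha_i)$ be the set of
clauses that have a piece over $V_i$ falsified by $\alpha_i$. Initially
all assignments to all parts are \emph{alive}. We go through the
refutation and discard some of them. For each inequality $I$, we give
every alive $\alpha_i$ a \emph{list}
$T_I(\alpha_i)\subseteq U(\alpha_i)$ such that
\begin{equation}\label{eq-lists}
\parbox{0.85\textwidth}{if $\alpha_1,\dots,\alpha_q$ are alive and
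together violate $I$, then two of the lists
$T_I(\alpha_1),\dots,T_I(\alpha_q)$ intersect.}
\end{equation}
Discarding assignments preserves~\eqref{eq-lists}. Once $I$ has been
processed, all its lists for alive assignments will have size at most
$w$.

If $I$ is implied by a clause $C$, we start with
$T_I(\alpha_i)=\{C\}\cap U(\alpha_i)$. An assignment violating $I$
falsifies both pieces of $C$, so~\eqref{eq-lists} holds. If $I$ is
implied by at most two earlier inequalities, we start with the unions
of their lists. Again~\eqref{eq-lists} holds, and in both cases all
lists have size at most $2w$. We now delete clauses from the lists for
$I$, one at a time, for as long as this is possible without
destroying~\eqref{eq-lists}.

\medskip
\emph{Claim.} For each $i$, the resulting lists $T_I(\alpha_i)$ contain
no sunflower of $N=2qw$ sets of equal size.

\begin{proof}[Proof of the claim]
Write $I$ as $f_1(\alpha_1)+\dots+f_q(\alpha_q)\ge c$. Suppose that
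$\beta_1,\dots,\beta_N$ are alive assignments to $V_i$ whose lists form
such a sunflower, with kernel $Z$. Number them so that $f_i(\beta_1)$
is largest. The lists are distinct and of equal size, so $Z$ is a
proper subset of $T_I(\beta_1)$. We show that~\eqref{eq-lists} remains
true when $T_I(\beta_1)$ is replaced by $Z$, which contradicts
minimality.

Take alive assignments $\alpha_j$, $j\ne i$, that violate $I$ together
with $\beta_1$. We may assume that their lists are pairwise disjoint.
Let $W$ be the union of these lists. As $|W|\le2w(q-1)<N$, the petal of
some $T_I(\beta_n)$ misses $W$. Since $f_i(\beta_n)\le f_i(\beta_1)$,
the $\alpha_j$ violate $I$ together with $\beta_n$, too.
By~\eqref{eq-lists}, the set $W$ meets $T_I(\beta_n)$, and hence it
meets $Z$.
\end{proof}

By the claim and the sunflower lemma, for each $i$ and each
$1\le\ell\le2w$ there are at most $(\ell N)^\ell\le(4qw^2)^\ell$
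different lists of size $\ell$. An assignment with list $T$ falsifies
the pieces over $V_i$ of all clauses in $T$. So among all assignments
to $V_i$, the fraction that are alive with a list of size $\ell$ is at
most
\begin{equation}\label{eq-tail}
(4qw^2)^\ell(16qw^2)^{-\ell}=4^{-\ell}.
\end{equation}
We discard all assignments whose list for $I$ has size greater than
$w$. In each part this is a fraction of at most $4^{-w}/3$. This
completes the processing of $I$.

Suppose that the refutation has at most $4^w$ inequalities. Then in
each part at most a third of the assignments are ever discarded.
By~\eqref{eq-tail}, at most another third have a nonempty list for the
last inequality. So each part has an alive assignment with an empty
list. Together these assignments violate the last inequality,
contradicting~\eqref{eq-lists}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-cp}]
We apply Theorem~\ref{thm-restriction} with $\delta=1/2$, $d=a^k$,
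$t=\lfloor k/2\rfloor$ and $p=1/(8a^2)$. For large $k$ we have
$p\ge k^{-1/3}$, and~\eqref{eq-short} holds because
$a^k2^kp^{k/2}=2^{-k/2}$. Fix any outcome $\rho$ and let
$G=F^{[\rho]}$. This formula is $r$-sparse with
$r\ge\lfloor e^{k/(16ba^2)}\rfloor$, and its clauses have at least $t$
literals. In each clause, mark $t$ variables.

Assign each variable independently and uniformly to one of
$q=\lceil16a^4\rceil$ parts. Call a clause \emph{unbalanced} if some
part receives at least $t/2$ of its marked variables. This has
probability at most
\[
q\,2^tq^{-t/2}\le q\,2^{-t}a^{-2t}\le q\,2^{-t}a^{1-k}.
\]
Each such event shares variables with fewer than $ta^k$ others, and
$e\,tqa\,2^{-t}\le1$ for large $k$. By the Local Lemma, there is a
partition with no unbalanced clause. In each clause, the two parts
holding the most marked variables then hold at least $t/(2q)$ each. We
take the literals over these two parts as the pieces of the clause.

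Let $w=\lceil2^{k/(150ba^4)}\rceil$. We have $q\le17a^4$ and
$k/a^4\ge k^{3/5}$. Hence for large $k$,
\[
2w\le r,\qquad \frac t{2q}-h\ge\frac k{70a^4},\qquad
16qw^2\le2^{k/(70a^4)}.
\]
Take $\ell\le2w$ clauses with pieces over the same part.
By~\eqref{eq-order}, these pieces involve at least $\ell(t/(2q)-h)$
variables. A random assignment thus falsifies all of them with
probability at most $2^{-\ell k/(70a^4)}\le(16qw^2)^{-\ell}$. By
Lemma~\ref{lem-cp}, every CP refutation of $G$, and hence of $F$, has
size greater than $4^w$.
\end{proof}

\section{Proof of Theorem~\ref{thm-main}}

It remains to pass from the number of clauses to the maximum degree.
We use the truncation trick of Erd\H{o}s and Lov\'asz~\cite{EL75},
which also underlies the lower bound in Theorem~\ref{thm-scheder}.

\begin{lemma}\label{lem-truncate}
Let $k\ge3$ and let $F$ be a linear $k$-CNF formula. By deleting one
literal from each clause, one can obtain a linear $(k-1)$-CNF formula
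$F'$ with $d(F')\le\sqrt{k|F|}$.
\end{lemma}

\begin{proof}
From each clause delete a literal whose variable has the largest
degree in $F$. Suppose that $x$ occurs in $d$ clauses of $F'$. By
linearity, the $d$ variables deleted from these clauses are distinct.
Each has degree at least $d$ in $F$, so $d^2\le k|F|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
A refutation of $F$ is also a refutation of the formula $F'$ of
Lemma~\ref{lem-truncate}. We apply Theorems~\ref{thm-algebraic}
and~\ref{thm-cp} to $F'$, with $b=1$ and with $k-1$ in place of $k$.

For (i), take $a=2^{\gamma+1}$. Then $d(F')\le a^{k-1}$ for large $k$,
and $a$ is a constant.

For (ii), we may assume $\epsilon<1$. Take $a=2+\delta$. As
$\sqrt{4+\delta}<a$, again $d(F')\le a^{k-1}$ for large $k$. If
$\delta$ is small enough and $k$ is large, then
$(a/(a-1))^{(1-\epsilon/2)(k-1)}\ge2^{(1-\epsilon)k}$, and we use
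Theorem~\ref{thm-algebraic} with $\epsilon/2$.

For (iii), suppose there is a refutation of size $s<k^{k/6}$. Dropping
unused clauses, we may assume $|F|\le s$. Then $d(F')\le a^{k-1}$ for
$a=(k-1)^{1/10}$. The two theorems give $s\ge2^{2^{\Omega(k^{3/5})}}$,
a contradiction for large $k$.
\end{proof}

Part (i) carries over to the original setting of Erd\H{o}s and
Lov\'asz. The statement that a linear $k$-uniform hypergraph is
$2$-colorable is a formula with one positive and one negative clause
for each edge. Shorten these two clauses to disjoint subsets of the
edge, each of size $\lfloor k/2\rfloor$. The result is a linear
formula. So if the hypergraph has $2^{O(k)}$ edges and is not
$2$-colorable, each of the three systems needs size
$2^{2^{\Omega(k)}}$ to prove this.

\section{Open Problems}

Our doubly exponential bounds require singly exponential degree, and
they weaken as $a$ grows. Do SOS, PC and CP need size
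$2^{2^{\Omega(k)}}$ on \emph{all} unsatisfiable linear $k$-CNF
formulas? We have only the bound $k^{k/6}$. The obstacle is
condition~\eqref{eq-short}: when the degree is very large, our
restriction can set so few variables that it hardly satisfies any
clauses. Even for formulas with $4^{k+o(k)}$ clauses, we do not know
whether CP needs size $2^{2^{k-o(k)}}$.

We also leave open Scheder's question about an explicit construction
of singly exponential size. Theorem~\ref{thm-main} suggests a first
step. Are there unsatisfiable linear $k$-CNF formulas with $2^{O(k)}$
clauses, explicit or not, that have Extended Frege refutations of size
$2^{O(k)}$?

\begin{thebibliography}{99}

\bibitem{ABRW04} M.~Alekhnovich, E.~Ben-Sasson, A.~A. Razborov, and
A.~Wigderson. Pseudorandom generators in propositional proof
complexity. \emph{SIAM J. Comput.}, 34(1):67--88, 2004.

\bibitem{AR03} M.~Alekhnovich and A.~A. Razborov. Lower bounds for
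polynomial calculus: non-binomial case. \emph{Proc. Steklov Inst.
Math.}, 242:18--35, 2003.

\bibitem{AS} N.~Alon and J.~H. Spencer. \emph{The Probabilistic
Method}. Wiley, second edition, 2000.

\bibitem{BP96} P.~Beame and T.~Pitassi. Simplified and improved
resolution lower bounds. In \emph{FOCS}, 1996.

\bibitem{BW01} E.~Ben-Sasson and A.~Wigderson. Short proofs are
narrow---resolution made simple. \emph{J. ACM}, 48(2):149--169, 2001.

\bibitem{CGH10} K.~Chandrasekaran, N.~Goyal, and B.~Haeupler.
Satisfiability thresholds for $k$-CNF formula with bounded variable
intersections. arXiv:1006.3030, 2010.

\bibitem{EL75} P.~Erd\H{o}s and L.~Lov\'asz. Problems and results on
3-chromatic hypergraphs and some related questions. In \emph{Infinite
and Finite Sets}, pages 609--627. North-Holland, 1975.

\bibitem{ER60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for
systems of sets. \emph{J. London Math. Soc.}, 35:85--90, 1960.

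\bibitem{Fang26} W.~Fang, X.~Li, J.~Liu, J.~Luo, Y.~Tong, and K.~Xu.
Self-referential $K$-SAT and the finite analogue of G\"odel's
incompleteness theorem. arXiv:2607.01671, 2026.

\bibitem{FPPR17} N.~Fleming, D.~Pankratov, T.~Pitassi, and R.~Robere.
Random CNFs are hard for cutting planes. arXiv:1703.02469, 2017.

\bibitem{GKMP20} M.~G\"o\"os, S.~Koroth, I.~Mertz, and T.~Pitassi.
Automating cutting planes is NP-hard. In \emph{STOC}, 2020.

\bibitem{Gri01} D.~Grigoriev. Linear lower bound on degrees of
Positivstellensatz calculus proofs for the parity. \emph{Theoret.
Comput. Sci.}, 259:613--622, 2001.

\bibitem{HSS11} B.~Haeupler, B.~Saha, and A.~Srinivasan. New
constructive aspects of the Lov\'asz Local Lemma. \emph{J. ACM}, 58(6),
2011. Numbering as in arXiv:1001.1231.

\bibitem{HC99} A.~Haken and S.~A. Cook. An exponential lower bound for
the size of monotone real circuits. \emph{J. Comput. System Sci.},
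58(2):326--335, 1999.

\bibitem{HP17} P.~Hrube\v{s} and P.~Pudl\'ak. Random formulas, monotone
circuits, and interpolation. In \emph{FOCS}, 2017.

\bibitem{KW82} D.~J. Kleitman and K.~J. Winston. On the number of
graphs without 4-cycles. \emph{Discrete Math.}, 41:167--172, 1982.

\bibitem{KR10} A.~V. Kostochka and V.~R\"odl. Constructions of sparse
uniform hypergraphs with high chromatic number. \emph{Random Structures
Algorithms}, 36(1):46--56, 2010.

\bibitem{LMMPZ22} S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi, and
J.~Zhang. Lifting with sunflowers. In \emph{ITCS}, 2022.

\bibitem{MN15} M.~Mik\v{s}a and J.~Nordstr\"om. A generalized method
for proving polynomial calculus degree lower bounds. In \emph{CCC},
2015. Numbering as in arXiv:1505.01358.

\bibitem{PSZ09} S.~Porschen, E.~Speckenmeyer, and X.~Zhao. Linear CNF
formulas and satisfiability. \emph{Discrete Appl. Math.},
157(5):1046--1068, 2009.

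\bibitem{Pud97} P.~Pudl\'ak. Lower bounds for resolution and cutting
plane proofs and monotone computations. \emph{J. Symbolic Logic},
62(3):981--998, 1997.

\bibitem{Raz85} A.~A. Razborov. Lower bounds on the monotone complexity
of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR}, 281:798--801,
1985.

\bibitem{Sch10} D.~Scheder. Unsatisfiable linear CNF formulas are large
and complex. In \emph{STACS}, pages 621--632, 2010. arXiv:0905.1587.

\bibitem{Sch08} G.~Schoenebeck. Linear level Lasserre lower bounds for
certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem{Sok24} D.~Sokolov. Random $(\log n)$-CNF are hard for cutting
planes (again). In \emph{STOC}, 2024.

\end{thebibliography}

\end{document}
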